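# Protected Linear Bandits When Every Patient Is Different

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the protected linear bandit of Parulekar et al., reward is earned only orthogonally to an unknown subspace. When the target and protected vectors are fixed, regret $\tilde O(\sqrt T)$ is attainable on the unit ball. We ask what happens when these vectors change from round to round. Suppose that all of them are tested in every round, and that the Gram matrix of the protected vectors ranges over a known, smoothly path-connected set. We prove that sublinear regret is possible if and only if the *determinant* is constant on that set. If only the determinant and eigenvalue bounds $[\lambda,1]$ are known, and there are at least two protected vectors, the minimax regret is $\tilde\Theta(\sqrt T)$ with exact tests and
$$T^{\,1-(\operatorname{artanh}\sqrt\lambda+o(1))/\log\log T}$$
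with Gaussian noise. The upper bounds hold for adversarial sequences and the lower bounds for i.i.d. ones. In the original protocol, with one test per round, the minimax regret is linear. If the vectors are mutually independent, it has the displayed form with the constant doubled.

## 1 INTRODUCTION

Consider a clinic that wants to find the best therapy for a population. Each patient receives a therapy $a\in\mathbb R^d$. One test measures its intended effect $\langle a,\theta_0\rangle$, and $s$ further tests measure its side effects $\langle a,\theta_1\rangle,\dots,\langle a,\theta_s\rangle$. Parulekar, Basu, Gopalan, Shanmugam and Shakkottai [1] score the therapy by $\langle a,Q\theta_0\rangle$, where $Q$ projects orthogonally to the protected vectors $\theta_1,\dots,\theta_s$. This score is never observed. They nevertheless obtain $\tilde O(\sqrt T)$ regret on the unit ball, provided that the vectors are the same in every round.

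Patients differ, however, and each one brings a new target and a new protected subspace. Can the clinic still compete with the best fixed therapy? Without protection it can, even against an adversary [3]. With protection, the reward is nonlinear in each patient's vectors, and each patient is seen under only one therapy.

The answer is governed by the volume of the parallelepiped spanned by the protected vectors. If two protected vectors have fixed lengths and their angle varies over an interval, regret is linear, even with exact tests. If their lengths and angle vary while the area stays fixed, regret is sublinear.

### 1.1 Contributions

1. **Model:** We let the vectors be i.i.d. or adversarial. The learner knows a set $\mathcal G$ that contains the Gram matrix of the protected vectors. Their orientation is unrestricted.

2. **Algorithm and Regret Upper Bounds:** When all tests are observed, we obtain sublinear regret for the reward divided by the volume, and hence for the reward itself when the volume is fixed (Theorem 5.1).

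3. **Regret Lower Bounds:** On a smoothly path-connected $\mathcal G$, this is the only reweighting by a continuous positive function of the Gram matrix that can be learned, up to scale. We also match the upper bounds (Theorem 6.1).

4. **One Test per Round:** In the protocol of [1], we find the minimax rate for both dependent and independent vectors (Theorem 7.1).

With $c_\lambda=\operatorname{artanh}\sqrt\lambda$, the rates for the original reward with all tests observed are as follows.

| Set $\mathcal G$ | Exact tests | Gaussian noise |
|---|---|---|
| finite | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T)$ |
| fixed determinant, eigenvalues ranging over $[\lambda,1]$, $s\ge2$ | $\tilde\Theta(\sqrt T)$ | $T^{1-(c_\lambda+o(1))/\log\log T}$ |
| determinant varies along a $C^1$ path | $\Theta(T)$ | $\Theta(T)$ |

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\mathcal B_2^d$ for the unit ball, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For a polynomial $f$, $|f|_1$ is the sum of the absolute values of its coefficients. Asymptotics are in $T$. Constants $c,C>0$ may depend on all fixed parameters, but never on $T$ or on a polynomial degree that varies with $T$.

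## 2 RELATED WORK

The closest work is [1]. Kang and Tay [2] study rewards projected onto a known subspace. Both keep the parameters fixed, and we know of no earlier result for protected vectors that change between rounds.

For ordinary linear bandits on the ball, Bubeck, Cesa-Bianchi and Kakade [3] obtain $O(\sqrt{dT\log T})$ adversarial regret. We use their potential and sampling rule with new estimators. Bubeck, Cohen and Li [4] showed that feedback from exploration rounds alone suffices on the ball. Ezer, Peled-Cohen and Mansour [5] treat i.i.d. parameters. In these works the reward is linear in the parameter.

Finite linear partial monitoring games have the four rates $0,\sqrt T,T^{2/3},T$, up to logarithms [6]. Lattimore [7] constructs games with infinitely many outcomes that realize every exponent in $(1/2,1)$. Our rates under noise are sublinear but exceed every such power.

Our feedback is a system of random coefficient regressions with a common regressor. Masten [8] showed that the joint law of the coefficients in such a system is not identified. That leaves open whether a given functional, such as $\mathbb E[Q\theta_0]$, is identified.

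Several tools are borrowed. Pairing polynomial approximation with moment matching comes from [9, 10], and Lemma C.2 is a standard bound of this type (see also [11]). The linear lower bound builds on the fact that transverse tomographic measurements miss divergence-free fields [12]. Lemma C.4 is a mean-value identity in the spirit of Ásgeirsson's theorem (see [13]).

## 3 MODEL

Fix $1\le s<d$, $\lambda\in(0,1)$ and a known noise level $\sigma\ge0$. A *profile* is a pair $(\theta_0,\Theta)$, where $\|\theta_0\|\le1$ and $\Theta=[\theta_1,\dots,\theta_s]\in\mathbb R^{d\times s}$. Put
$$G=\Theta^\top\Theta,\qquad Q=I-\Theta G^{-1}\Theta^\top .$$

Round $t$ has its own hidden profile. The learner chooses $A_t\in\mathcal B_2^d$, and the test results are
$$X_t=\langle A_t,\theta_{0,t}\rangle+\sigma\eta_{0,t},\qquad Y_t=\Theta_t^\top A_t+\sigma\eta_t ,$$
where all noise coordinates are independent standard Gaussians. Under **panel feedback** the learner sees all $s+1$ results. Under **single-test feedback**, as in [1], it selects one test along with $A_t$. Sections 4–6 concern panel feedback.

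**Assumption 3.1.** Every $G$ lies in a known nonempty compact set $\mathcal G\subseteq\mathcal G_\lambda:=\{G:\lambda I\preceq G\preceq I\}$.

Thus the protected vectors form a core set in the sense of [1], and $\lambda$ plays the role of their $\lambda_{\min}$.

**Regret:** Let $w:\mathcal G\to(0,\infty)$ be known and continuous. The reward vector of a profile is $v=w(G)Q\theta_0$. The reward of [1] corresponds to $w\equiv1$. The other weight of interest is
$$w_\star(G)=(\det G)^{-1/2}.$$
For a sequence of profiles fixed in advance, the regret is
$$\Big\|\sum_{t\le T}v_t\Big\|-\mathbb E\sum_{t\le T}\langle A_t,v_t\rangle .$$
For profiles drawn i.i.d. from an unknown *population* with $\bar v=\mathbb Ev$, it is $T\|\bar v\|-\mathbb E\sum_t\langle A_t,\bar v\rangle$. The minimax values satisfy $\mathcal R_T^{\rm iid}\le\mathcal R_T^{\rm adv}$ by Jensen's inequality. A statement about $\mathcal R_T$ holds for both.

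### 3.1 Differences from Related Models

**Fixed protected vectors:** In [1], repeating an action $s+1$ times simulates a panel. Here the repetitions would involve different patients, and the two kinds of feedback give different rates.

**Parameter noise:** In [5], the mean parameter determines the best action. Here the means do not determine it (Example 5.1).

## 4 SCREEN AND FOLLOW

If a therapy has no side effects on a patient, that is, $\Theta^\top a=0$, then its measured effect $\langle a,\theta_0\rangle$ equals $\langle a,Q\theta_0\rangle$. We cannot arrange this for a new patient. We can, however, try random therapies and weight each result by a function of its side effects.

Let $\pi$ be a mean-zero law on $\mathcal B_2^d$, and let $F:\mathbb R^s\to\mathbb R$. Call $(\pi,F)$ an *$(\epsilon,V)$-screen* if, for every admissible profile and $A\sim\pi$,
$$\big\|\mathbb E[A\,X\,F(Y)]-v\big\|\le\epsilon,\qquad \mathbb E\|A\,X\,F(Y)\|^2\le V^2 .$$

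> **Algorithm 1: Screen and Follow**
>
> **Input:** an $(\epsilon,V)$-screen $(\pi,F)$.
>
> Set $S_1=0$ and $\nu=V^{-1}\sqrt{\log(1+T)/T}$. For $t=1,\dots,T$:
>
> 1. Put $q_t=1/(1+\|S_t\|)$.
> 2. With probability $1-q_t$, play $S_t/\|S_t\|$ and set $S_{t+1}=S_t$.
> 3. Otherwise play $A_t\sim\pi$ and set $S_{t+1}=S_t+(\nu/q_t)A_tX_tF(Y_t)$.

**Lemma 4.1.** On every sequence of profiles, Algorithm 1 has regret at most $2\epsilon T+\frac32V\sqrt{T\log(1+T)}$.

## 5 REGRET UPPER BOUNDS

**Theorem 5.1.** Under panel feedback:

(a) If $\mathcal G$ is finite, then $\mathcal R_T=O(\sqrt{T\log T})$.

(b) If $w\sqrt{\det G}$ is constant on $\mathcal G$ and $\sigma=0$, then $\mathcal R_T=O(\sqrt{T\log T})$.

(c) If $w\sqrt{\det G}$ is constant on $\mathcal G$ and $\sigma>0$, then $\mathcal R_T\le T^{1-(c_\lambda-o(1))/\log\log T}$.

Lemma 4.1 and Theorem 5.1 are proved in Appendix B.

### 5.1 Key Difficulties

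Keeping only patients with almost no side effects introduces a selection bias. The density of $\Theta^\top A$ at zero is proportional to $(\det G)^{-1/2}$, so patients with small volume are overrepresented. This is the source of $w_\star$. Section 6 shows that no algorithm can undo the bias.

Noise adds a second difficulty, because it hides which patients had no side effects. Removing Gaussian noise from a polynomial screen of degree $2k$ costs a variance factor of about $(2k)!$.

### 5.2 Proof Idea

For a polynomial $f$ on $\mathbb R^s$, let $\phi_f(G)=\mathbb E_{y\sim N(0,G)}f(y)$. This is a polynomial in $G$, with symmetric gradient $\nabla\phi_f(G)=\frac12\mathbb E\nabla^2f(y)$. For $z\sim N(0,I_d)$, Gaussian integration by parts gives
$$M_f(\Theta):=\mathbb E\big[zz^\top f(\Theta^\top z)\big]=\phi_f(G)I+2\Theta\nabla\phi_f(G)\Theta^\top .\tag{1}$$
This matrix equals $w(G)Q$ exactly when
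$$\phi_f(G)=w(G),\qquad\nabla\phi_f(G)=-\tfrac12w(G)G^{-1}.\tag{2}$$
Along a path, (2) is a differential equation whose solutions are the multiples of $w_\star$. On a finite set it is only an interpolation problem. For part (c), we approximate $w_\star$ and its gradient, and balance the error against the variance.

### 5.3 A Failure of Averaging

**Example 5.1.** Let $d=2$, $s=1$, $w\equiv1$ and $\theta_0=e_1$. Let $\theta_1$ equal $e_1$ or $e_2$ with equal probability. Then $\bar v=e_1/2$. Projecting $\theta_0$ orthogonally to $\mathbb E\theta_1$ gives $(e_1-e_2)/2$ instead. A learner that treats the variation between patients as measurement noise aims at the latter direction, which loses $(1-1/\sqrt2)/2$ per round. Yet $\mathcal G=\{1\}$, so Theorem 5.1(a) applies.

## 6 REGRET LOWER BOUNDS

For $s\ge2$ and $\lambda^{s-1}\le D\le\lambda$, let $\mathcal G_{\lambda,D}=\{G\in\mathcal G_\lambda:\det G=D\}$. The restriction on $D$ says exactly that both eigenvalue bounds are attained in this set.

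**Theorem 6.1.** Under panel feedback:

(a) If $w\sqrt{\det G}$ is nonconstant along some $C^1$ path in $\mathcal G$, then $\mathcal R_T=\Omega(T)$ for every $\sigma\ge0$.

(b) Let $\sigma>0$, and let $(\mathcal G,w)$ be $(\mathcal G_{\lambda,D},1)$ or $(\mathcal G_\lambda,w_\star)$. Then $\mathcal R_T\ge T^{1-(c_\lambda+o(1))/\log\log T}$.

(c) In all cases, $\mathcal R_T=\Omega(\sqrt T)$.

*Proof sketch.* Take $s=1$ and $w\equiv1$. Spread $\theta_1$ along a closed curve, and tilt $\theta_0$ in the direction of travel. Reversing that direction is invisible to the tests, because $\oint f(\langle a,\theta_1\rangle)\langle a,d\theta_1\rangle=0$ for all $a$ and $f$. But it negates $\bar v$, which is proportional to $\oint Q\,d\theta_1$. This integral is nonzero for the boundary of a half annulus.

In general, we convert linear relations among the values and gradients of the $\phi_f$ into pairs of populations. Part (a) uses the fundamental theorem of calculus as the relation. Part (b) uses one that holds only up to a given degree. Appendix C has the full proof. ∎

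**Corollary 6.2.** Suppose any two points of $\mathcal G$ are joined by a piecewise $C^1$ path in $\mathcal G$. Then $\mathcal R_T=o(T)$ if and only if $w$ is a constant multiple of $w_\star$. In particular, the reward of [1] is learnable if and only if $\det G$ is constant on $\mathcal G$.

This follows from Theorems 5.1(b), 5.1(c) and 6.1(a). By Theorem 5.1(a), the connectivity hypothesis cannot be dropped.

**Remark 6.1 (Approximately known volume).** Let $\mathcal G$ be convex, let $w\equiv1$, and put $\omega=\log(\max_{\mathcal G}\det/\min_{\mathcal G}\det)$. Then
$$c\,\omega T\le\mathcal R_T\le\omega T+o(T),$$
where $c$ depends only on $d,s,\lambda$. For the upper bound, use the screen for the weight $(\min_{\mathcal G}\det)^{1/2}w_\star$, which adds bias at most $1-e^{-\omega/2}\le\omega/2$. For the lower bound, apply (7) below to the segment joining the two extreme determinants. It gives gap $\omega/6$.

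## 7 ONE TEST PER ROUND

**Theorem 7.1.** Under single-test feedback:

(a) For every $\mathcal G$, $w$ and $\sigma\ge0$, we have $\mathcal R_T=\Omega(T)$.

(b) Let $\mathcal G=\mathcal G_\lambda$, $w\equiv1$ and $\sigma>0$. Over populations in which $\theta_0,\dots,\theta_s$ are independent, the minimax regret is
$$T^{\,1-(2c_\lambda+o(1))/\log\log T}.$$
The lower bound holds even if every vector except $\theta_1$ is fixed and known.

*Proof sketch.* For (a), the sign of $\bar v$ can be hidden in the dependence between $\theta_0$ and $\Theta$. For (b), independence lets us assemble joint moments from separate tests. We approximate $Q$ up to a *scalar* factor $1\pm\epsilon$, and this costs only $O(\epsilon^2)$ per round. The square doubles the constant. Appendix D has the full proof. ∎

**Remark 7.1 (Scope).** We have not optimized the dependence on $d$ and $s$, and the $\sqrt T$ bounds leave a gap of $\sqrt{\log T}$. Under noise, we do not determine the exact rate for every subset of $\mathcal G_{\lambda,D}$.

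## References

[1] A. Parulekar, S. Basu, A. Gopalan, K. Shanmugam, S. Shakkottai. Stochastic linear bandits with protected subspace. arXiv:2011.01016.

[2] Q. Kang, W. P. Tay. Learning orthogonal projections in linear bandits. arXiv:1906.10981.

[3] S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

[4] S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

[5] D. Ezer, A. Peled-Cohen, Y. Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164.

[6] J. Kirschner, T. Lattimore, A. Krause. Information directed sampling for linear partial monitoring. COLT, 2020.

[7] T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.

[8] M. Masten. Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.* 85, 2018.

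[9] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113, 1999.

[10] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[11] Y. Wu, P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

[12] H. Braun, A. Hauck. Tomographic reconstruction of vector fields. *IEEE Trans. Signal Process.* 39, 1991.

[13] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4, 1938.

[14] L. N. Trefethen. *Approximation Theory and Approximation Practice.* SIAM, 2013.

## A Polynomial Tools

Put
$$\rho=\frac{1+\sqrt\lambda}{1-\sqrt\lambda}=e^{2c_\lambda},\qquad k_T=\frac{\log T}{2\log\log T}.$$
If $k\sim\vartheta k_T$ for a fixed $\vartheta>0$, Stirling's formula gives
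$$C^k=T^{o(1)},\qquad(2k+O(1))!=T^{\vartheta+o(1)},\qquad\rho^{-k}=T^{-(\vartheta c_\lambda+o(1))/\log\log T}.\tag{3}$$

Let $m_n=\mathbb E\|z\|^{n+2}$ for $z\sim N(0,I_d)$. The length and direction of $z$ are independent. Hence, for $f$ homogeneous of degree $n$ and $a$ uniform on the unit sphere,
$$\mathbb E\big[aa^\top f(\Theta^\top a)\big]=M_f(\Theta)/m_n .\tag{4}$$

Let $H_n$ be the monic Hermite polynomials for $N(0,\sigma^2)$, with $H_n(x)=x^n$ if $\sigma=0$. We have $H_n(x+\sigma\eta)=\sum_i\binom ni x^{n-i}H_i(\sigma\eta)$, where the $H_i(\sigma\eta)$ are orthogonal with squared norms $i!\sigma^{2i}$. So for $|x|\le1$,
$$\mathbb EH_n(x+\sigma\eta)=x^n,\qquad\mathbb EH_n(x+\sigma\eta)^2\le n!\,(1+\sigma)^{2n}.\tag{5}$$

**Lemma A.1.** Fix $\beta>0$ and $r\in(1,\rho)$. For each $k\ge1$ there is a polynomial $p$ of degree at most $k$, with $|p|_1\le C^k$, such that $p(x)-x^{-\beta}$ and its derivative are bounded in absolute value by $Cr^{-k}$ on $[\lambda,1]$.

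*Proof.* A function that is analytic and bounded in the Bernstein ellipse of parameter $r'$ has Chebyshev coefficients $O(r'^{-n})$ [14, Theorem 8.1]. For the interval $[\lambda,1]$, the ellipse through $0$ has parameter $\rho$. Take $r'\in(r,\rho)$ and truncate the Chebyshev series of $x^{-\beta}$ at degree $k$. The $n$th shifted Chebyshev polynomial is bounded by $1$ on the interval, has derivative $O(n^2)$ there, and has coefficient sum at most $C^n$. Summing gives the claims. ∎

**Lemma A.2.** For each $k$ there is a polynomial $h=h_k$, with $h(\lambda)=h(1)=0$ and $|h|,|h'|\le1$ on $[\lambda,1]$, such that
$$\int_\lambda^1x^jh(x)\,dx=0\quad(0\le j\le k),\qquad\Big|\int_\lambda^1x^{-\beta}h(x)\,dx\Big|=\rho^{-k+o(k)}$$
for every fixed $\beta>0$.

*Proof.* Put $n=k+2$ and
$$h(x)=\frac1{n!(1-\lambda)^n}\frac{d^{\,k+1}}{dx^{k+1}}\big[(x-\lambda)(x-1)\big]^n .$$
This vanishes at both endpoints. By Rodrigues' formula, $h'$ is the $n$th Legendre polynomial of the interval, so $|h'|\le1$ and $|h|\le1$. Integrating by parts $k+1$ times gives the orthogonality, and also
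$$\Big|\int_\lambda^1x^{-\beta}h\Big|=\frac{\beta(\beta+1)\cdots(\beta+k)}{(k+2)!}\int_\lambda^1x^{1-\beta}\left[\frac{(x-\lambda)(1-x)}{(1-\lambda)x}\right]^ndx .$$
The prefactor is $k^{\beta-2+o(1)}$. The bracket is continuous and nonnegative, with maximum $1/\rho$ at $x=\sqrt\lambda$. So the $n$th root of the integral tends to $1/\rho$. ∎

## B Proofs of the Regret Upper Bounds

**Proof of Lemma 4.1.** Let $u_t$ be the mean of $AXF(Y)$ for $A\sim\pi$ under profile $t$. It is deterministic, with $\|u_t\|\le V$ and $\|u_t-v_t\|\le\epsilon$. Given the past, $A_t$ has mean $q_tS_t$.

Let $\Psi(S)=\|S\|-\log(1+\|S\|)$, a convex function of $S$. As a function of $\|S\|^2$ it is concave, with derivative $1/(2+2\|S\|)$. Therefore
$$\mathbb E[\Psi(S_{t+1})-\Psi(S_t)]\le\mathbb E\Big[\frac{q_t}2\big(\|S_{t+1}\|^2-\|S_t\|^2\big)\Big]\le\nu\,\mathbb E\langle A_t,u_t\rangle+\frac{\nu^2V^2}2 .$$
Sum over $t$, and use $\mathbb E\Psi(S_{T+1})\ge\Psi(\nu\sum_tu_t)$. This gives
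$$\Big\|\sum_tu_t\Big\|-\mathbb E\sum_t\langle A_t,u_t\rangle\le\frac{\log(1+\nu TV)}\nu+\frac{\nu TV^2}2\le\frac32V\sqrt{T\log(1+T)},$$
since $\nu TV\le T$. Replacing $u_t$ by $v_t$ costs at most $2\epsilon T$. ∎

**Polynomial screens.** Write a polynomial of degree at most $N$ as a sum of homogeneous parts, $f=\sum_nf_n$, and put $f^\sharp=\sum_nm_nf_n$. Obtain $F$ from $f^\sharp$ by replacing each monomial $\prod_iy_i^{n_i}$ with $\prod_iH_{n_i}(Y_i)$. Let $\pi$ be uniform on the sphere. By (4), (5), independence of the noises and Minkowski's inequality,
$$\mathbb E[AXF(Y)]=M_f(\Theta)\theta_0,\qquad\mathbb E\|AXF(Y)\|^2\le|f^\sharp|_1^2(1+\sigma)^{2N+2}N!.\tag{6}$$
For $p(x)=\sum_jp_jx^j$ and $b\in\mathbb R^s$, define
$$f_{p,b}(y)=\sum_j\frac{p_j\langle b,y\rangle^{2j}}{(2j-1)!!},\qquad\text{so that}\qquad\phi_{f_{p,b}}(G)=p(b^\top Gb).$$

**Proof of Theorem 5.1(a).** We claim that the linear map $f\mapsto(\phi_f(G),\nabla\phi_f(G))_{G\in\mathcal G}$ is onto. Suppose that scalars $\alpha_G$ and symmetric matrices $B_G$ annihilate its range. Taking $f=f_{p,b}$ gives
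$$\sum_{G\in\mathcal G}\big[\alpha_G\,p(b^\top Gb)+(b^\top B_Gb)\,p'(b^\top Gb)\big]=0 .$$
For almost every $b$, the numbers $b^\top Gb$ are distinct. Hermite interpolation then forces $\alpha_G=0$ and $b^\top B_Gb=0$. Hence $B_G=0$, which proves the claim.

Some fixed $f$ therefore satisfies (2) on $\mathcal G$. By (6) it gives a $(0,C)$-screen, and Lemma 4.1 applies. ∎

In the remaining two parts we rescale so that $w=w_\star$.

**Proof of Theorem 5.1(b).** Choose $n\in\{d,d+1\}$ such that $n-s=2m$ is even. Let $A$ consist of the first $d$ coordinates of a uniform unit vector in $\mathbb R^n$. Write $\ell=y^\top G^{-1}y$. Then $Y=\Theta^\top A$ has density
$$p_\Theta(y)=c_0\,w_\star(G)(1-\ell)^{m-1}\quad\text{on }\{\ell<1\},$$
where $c_0$ depends only on $n$ and $s$.

Given $Y=y$, the component of the unit vector orthogonal to the protected subspace is uniform on a sphere of radius $\sqrt{1-\ell}$ in a space of dimension $2m$. Thus
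$$\mathbb E[AA^\top\mid Y=y]=\Theta G^{-1}yy^\top G^{-1}\Theta^\top+\frac{1-\ell}{2m}Q .$$
On $E=\{\|y\|^2<\lambda\}$ we have $\ell<1$ for every admissible $G$. So on $E$, the product $p_\Theta(y)\mathbb E[AA^\top\mid Y=y]$ is a matrix polynomial of degree at most $2m$. Its value at $0$ is $c_0w_\star(G)Q/(2m)$.

By finite-dimensional Riesz representation, there is a polynomial $K$ with $\int_EKP=P(0)$ for every polynomial $P$ of degree at most $2m$. The bounded function $F=(2m/c_0)K\mathbf 1_E$ then satisfies $\mathbb E[AA^\top F(Y)]=w_\star(G)Q$. This gives a $(0,C)$-screen. ∎

**Proof of Theorem 5.1(c).** Let $b$ be uniform on the unit sphere of $\mathbb R^s$. Computing the volume of $\{y:y^\top Gy\le1\}$ in polar coordinates gives
$$w_\star(G)=\mathbb E_b(b^\top Gb)^{-s/2}$$
for every positive definite $G$.

Take $p$ from Lemma A.1 with $\beta=s/2$, and put $f=\mathbb E_bf_{p,b}$. On $\mathcal G_\lambda$ we have $b^\top Gb\in[\lambda,1]$, so
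$$|\phi_f-w_\star|+\|\nabla\phi_f-\nabla w_\star\|\le Cr^{-k}.$$
Since $\nabla w_\star=-\frac12w_\star G^{-1}$ and $\|\Theta\|\le1$, equation (1) gives $\|M_f(\Theta)-w_\star Q\|\le Cr^{-k}$.

The coefficient sum of $\langle b,y\rangle^{2j}$ is at most $s^j$, and
$$\frac{m_{2j}}{(2j-1)!!}=d\prod_{i=1}^j\frac{d+2i}{2i-1}\le d(d+2)^j .$$
Hence $|f^\sharp|_1\le C^k$. By (6), we have a $(Cr^{-k},C^k\sqrt{(2k)!})$-screen.

Choose $k=\lfloor(1-\delta)k_T\rfloor$ with $\delta\in(0,1)$. By Lemma 4.1 and (3), the regret is at most
$$T^{1-(\frac12(1-\delta)\log r+o(1))/\log\log T}+T^{1-\delta/2+o(1)}.$$
Let $\delta\downarrow0$ and $r\uparrow\rho$. ∎

## C Proofs of the Regret Lower Bounds

**Lemma C.1.** Let two populations have mean reward vectors $\bar v_\pm$. Suppose that, for every query, their feedback laws have KL divergence at most $1/(2T)$. Then every algorithm has regret at least $T\Delta/4$ on one of them, where
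$$\Delta=\|\bar v_+\|+\|\bar v_-\|-\|\bar v_++\bar v_-\|.$$

*Proof.* For every action, the two instantaneous regrets are nonnegative and sum to at least $\Delta$. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation $1/2$. So the two expected regrets sum to at least $T\Delta/2$. ∎

**Lemma C.2.** Let $\sigma>0$ and $N\ge1$. Suppose two mean-zero random vectors of norm at most $\sqrt2$ have equal moments up to total degree $N$. After adding independent $N(0,\sigma^2I)$ noise, their KL divergence is at most $C^N/N!$.

*Proof.* Divide by $\sigma$, and call the resulting vectors $Z_\pm$. They have norm at most $R=\sqrt2/\sigma$. Relative to the standard Gaussian, the noisy laws have densities $L_\pm(z)=\mathbb E\exp(\langle z,Z_\pm\rangle-\|Z_\pm\|^2/2)$. Jensen's inequality gives $L_\pm\ge e^{-R^2/2}$.

The Gaussian inner product of the exponentials associated with $Z$ and $Z'$ is $e^{\langle Z,Z'\rangle}$. Expanding it gives
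$$\mathrm{KL}\le\chi^2\le e^{R^2/2}\sum_{n>N}\frac{\|\mathbb EZ_+^{\otimes n}-\mathbb EZ_-^{\otimes n}\|_{\rm F}^2}{n!}\le4e^{R^2/2}\sum_{n>N}\frac{R^{2n}}{n!}\le\frac{C^N}{N!}.\qquad∎$$

A *certificate of order* $N\in\{0,1,\dots,\infty\}$ is a bounded random triple $(G,\alpha,B)$, with $G\in\mathcal G$, $\alpha\in\mathbb R$ and $B$ symmetric, such that
$$\mathbb E\big[\alpha\phi_f(G)+\langle B,\nabla\phi_f(G)\rangle\big]=0$$
for every polynomial $f$ of degree at most $N$. Its *gap* is
$$\gamma=\mathbb E\big[w(G)\big(\alpha-\tfrac12\langle B,G^{-1}\rangle\big)\big].$$

**Lemma C.3.** Given a certificate of order $N$ with $|\alpha|,\|B\|\le\Lambda_0$, there are two populations with the following properties.

1. $\bar v_\pm=\pm c\gamma e_1/\Lambda_0$, where $c>0$ depends only on $d,s,\lambda$.
2. Under both, $\theta_0$ is uniform on the sphere and $\Theta$ has the same mean-zero law.
3. For every $a$, the moments of $(\langle a,\theta_0\rangle,\Theta^\top a)$ agree up to total degree $N$.

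*Proof.* Draw $(G,\alpha,B)$ and an independent uniform $d\times s$ matrix $U$ with orthonormal columns. Put $\Theta=UG^{1/2}$ and
$$W=\frac{\alpha-\frac12\langle B,G^{-1}\rangle}{d-s}\,Q+\frac12\Theta G^{-1}BG^{-1}\Theta^\top .$$
Then $\|W\|\le\Lambda:=C\Lambda_0$, where $C$ depends only on $s$ and $\lambda$. Using (1), $Q\Theta=0$ and $\operatorname{tr}Q=d-s$, we get
$$\langle W,M_f(\Theta)\rangle=\alpha\phi_f(G)+\langle B,\nabla\phi_f(G)\rangle .$$

In population $\pm$, draw $\theta_0$ from the unit sphere with conditional density $1\pm\langle We_1,\theta_0\rangle/\Lambda$ relative to the uniform law. Its conditional mean is $\pm We_1/(d\Lambda)$. Since $\mathbb E_UQ=\frac{d-s}dI$,
$$\bar v_\pm=\pm\frac{\mathbb E[w(G)QW]e_1}{d\Lambda}=\pm\frac{\gamma e_1}{d^2\Lambda}.$$
This proves property 1.

By scaling, it suffices to prove property 3 for unit $a$. Let $f$ be homogeneous of degree $n\le N$, and put $J(a)=\mathbb E[Wa\,f(\Theta^\top a)]$. A uniform unit vector $u$ satisfies $\mathbb E[\langle a,u\rangle^ju]=\mathbb E[u_1^{j+1}]a$. Hence
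$$(\mathbb E_+-\mathbb E_-)\big[\langle a,\theta_0\rangle^jf(\Theta^\top a)\big]=\frac2\Lambda\,\mathbb E[u_1^{j+1}]\,\langle e_1,J(a)\rangle .$$

For every orthogonal $O$, the pair $(O\Theta,OWO^\top)$ has the law of $(\Theta,W)$. So $J(Oa)=OJ(a)$. Taking $O=2aa^\top-I$ shows that $J(a)$ is parallel to $a$. It follows that $J(a)=J_0a$ for a constant $J_0$. Averaging $\langle a,J(a)\rangle$ over the sphere and using (4) gives
$$J_0=\mathbb E\langle W,M_f(\Theta)\rangle/m_n=0 .$$
This proves property 3. The case $f=1$ gives $\mathbb EW=0$, and property 2 follows. ∎

**Proof of Theorem 6.1(a).** Let $G(\tau)$, $\tau\in[0,1]$, be the path, and fix $\tau_0\in(0,1]$. Choose with equal probabilities among the triples
$$(G(\tau_0),1,0),\qquad(G(0),-1,0),\qquad\big(G(\tau),0,-\tau_0\dot G(\tau)\big),$$
where $\tau$ is uniform on $[0,\tau_0]$. By the fundamental theorem of calculus, this is a certificate of order $\infty$. Its gap satisfies
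$$3\gamma=w(G(\tau_0))-w(G(0))+\frac12\int_0^{\tau_0}w(G(\tau))\,\frac d{d\tau}\log\det G(\tau)\,d\tau .\tag{7}$$

If this vanished for every $\tau_0$, then $w(G(\tau))$ would be differentiable and $w\sqrt{\det G}$ would have derivative zero along the path. So $\gamma\ne0$ for some $\tau_0$.

Compactly supported laws are determined by their moments. The populations of Lemma C.3 therefore give identical feedback for every action, and Lemma C.1 gives linear regret. ∎

For part (b) we need a certificate supported on a level set of the determinant. Put $\kappa=\sqrt\lambda$, and write $\bar\tau=\kappa/\tau$ for $\tau\in[\kappa,1]$. Let $\Gamma_\tau$ be a random symmetric $2\times2$ matrix with uniformly random eigenvectors and
$$\det\Gamma_\tau=\lambda,\qquad\operatorname{tr}\Gamma_\tau=\tau^2+\bar\tau^2-\zeta^2(\tau-\bar\tau)^2,\qquad\zeta\sim\mathrm{Unif}[0,1].$$
The trace lies in $[2\kappa,1+\lambda]$. So such a matrix exists, and its eigenvalues lie in $[\lambda,1]$.

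**Lemma C.4.** If $f$ is a homogeneous polynomial of degree $2j$ on $\mathbb R^2$ and $n=2j+1$, then
$$(\tau-\bar\tau)\,\mathbb E\phi_f(\Gamma_\tau)=\phi_f(I)\,\frac{\tau^n-\bar\tau^n}n .$$

*Proof.* By rotation invariance, it suffices to treat $f=\|y\|^{2j}/(2^jj!)$. Then $\phi_f(\Gamma)$ is the coefficient of $u^j$ in $\mathbb Ee^{u\|y\|^2/2}=\det(I-u\Gamma)^{-1/2}$. In particular, $\phi_f(I)=1$. We have
$$\det(I-u\Gamma_\tau)=(1-u\tau^2)(1-u\bar\tau^2)+u\zeta^2(\tau-\bar\tau)^2,$$
which equals $(1-u\kappa)^2$ at $\zeta=1$. For small $u>0$, integrating over $\zeta$ gives
$$(\tau-\bar\tau)\,\mathbb E\det(I-u\Gamma_\tau)^{-1/2}=\frac1{\sqrt u}\operatorname{artanh}\frac{\sqrt u(\tau-\bar\tau)}{1-u\tau\bar\tau}=\frac{\operatorname{artanh}(\sqrt u\,\tau)-\operatorname{artanh}(\sqrt u\,\bar\tau)}{\sqrt u}.$$
Now compare coefficients of $u^j$. ∎

**Proof of Theorem 6.1(b).** We construct certificates of order $2k$, bounded uniformly in $k$, with $|\gamma|=\rho^{-k+o(k)}$. Let $h=h_k$ be as in Lemma A.2.

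*The case $(\mathcal G_\lambda,w_\star)$.* Take $x$ uniform on $[\lambda,1]$, and put $G=\operatorname{diag}(x,1,\dots,1)$, $\alpha=h(x)$ and $B=0$. If $\deg f\le2k$, then $\phi_f(G)$ is a polynomial in $x$ of degree at most $k$. So this is a certificate of order $2k$, and its gap is $(1-\lambda)^{-1}\int_\lambda^1x^{-1/2}h$.

*The case $(\mathcal G_{\lambda,D},1)$.* Put $g(\tau)=\tau h(\tau^2)$, which vanishes at $\kappa$ and at $1$. For every nonzero integer $n$, the derivative of $(\tau^n-\bar\tau^n)/n$ is $(\tau^n+\bar\tau^n)/\tau$. Integration by parts therefore gives
$$\int_\kappa^1\frac{\tau^n-\bar\tau^n}n\Big(\frac{ng}\tau-g'\Big)d\tau=2\int_\kappa^1\tau^{n-1}g\,d\tau=\int_\lambda^1x^{(n-1)/2}h(x)\,dx .\tag{8}$$

Let $G'=(D/\lambda)^{1/(s-2)}I_{s-2}$, with this block absent if $s=2$. Draw $\tau$ uniformly from $[\kappa,1]$, and set
$$G=\Gamma_\tau\oplus G',\qquad\alpha=(\tau-\bar\tau)\Big(\frac g\tau-g'\Big),\qquad B=2(\tau-\bar\tau)\frac g\tau\,(\Gamma_\tau\oplus0).$$
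Then $G\in\mathcal G_{\lambda,D}$, and $\alpha$ and $B$ are bounded uniformly in $k$.

To check the order, integrate out the last $s-2$ Gaussian coordinates of $f$. This reduces the claim to polynomials on $\mathbb R^2$. Homogeneous parts of odd degree have $\phi_f=0$. If $f$ is homogeneous of degree $2j\le2k$, then $\phi_f$ is homogeneous of degree $j$, and Euler's identity gives
$$\alpha\phi_f+\langle B,\nabla\phi_f\rangle=(\tau-\bar\tau)\Big(\frac{(2j+1)g}\tau-g'\Big)\phi_f(\Gamma_\tau).$$
By Lemma C.4 and (8), the expectation of this is a multiple of $\int_\lambda^1x^jh=0$.

For the gap, note that
$$\alpha-\tfrac12\langle B,G^{-1}\rangle=(\tau-\bar\tau)(-g/\tau-g').$$
At $n=-1$ we have $(\tau^n-\bar\tau^n)/n=(\tau-\bar\tau)/\kappa$. So (8) gives
$$\gamma=\frac\kappa{1-\kappa}\int_\lambda^1x^{-1}h(x)\,dx .$$

*Conclusion.* In both cases, Lemma A.2 gives $|\gamma|=\rho^{-k+o(k)}$. Take $k=\lceil(1+\delta)k_T\rceil$. By Lemmas C.2 and C.3 and by (3), the divergence per round is at most $T^{-1-\delta+o(1)}$. This is below $1/(2T)$ for large $T$, so Lemma C.1 gives regret at least
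$$T\rho^{-k+o(k)}=T^{1-((1+\delta)c_\lambda+o(1))/\log\log T}.$$
Let $\delta\downarrow0$. ∎

**Proof of Theorem 6.1(c).** Fix an admissible $\Theta$ and a unit vector $e$ orthogonal to its columns. Let $\theta_0\in\{e,-e\}$ have mean $\pm\epsilon e$, where $\epsilon=(8T)^{-1/2}$. The two populations have KL divergence $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2=1/(2T)$. Apply data processing and Lemma C.1. ∎

## D Proof of Theorem 7.1

**Part (a).** For any $G\in\mathcal G$, the constant triple $(G,0,G)$ is a certificate of order $0$, with gap $-sw(G)/2\ne0$. By property 2 of Lemma C.3, each single test has the same law under both populations. Lemma C.1 gives linear regret. ∎

**Part (b), upper bound.** Take $p$ from Lemma A.1 with $\beta=1$. On $\mathcal G_\lambda$ we then have $|\det(Gp(G))-1|\le\epsilon:=Cr^{-k}$. Define
$$P(\theta_0,\Theta)=\det p(G)\cdot\det G\cdot Q\theta_0 .$$

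*Step 1: degree.* By the Schur complement formula, coordinate $j$ of $\det G\cdot Q\theta_0$ is $\det([e_j,\Theta]^\top[\theta_0,\Theta])$. This is linear in $\theta_0$ and quadratic in each other $\theta_i$.

Factoring $p$ over $\mathbb C$ writes $\det p(G)$ as a constant times at most $k$ factors of the form $\det(G-zI)$. By the permutation expansion, each factor has degree at most two in each $\theta_i$. So $P$ is a polynomial of degree at most $N=2k+2$ *in each vector separately*. Since $|\cdot|_1$ is submultiplicative, each coordinate of $P$ has coefficient sum at most $C^k$.

*Step 2: estimation.* For each $i$ and each monomial $\prod_{l=1}^m\theta_i(j_l)$ with $1\le m\le N$, spend $n$ rounds as follows. Draw independent fair signs $\xi_1,\dots,\xi_m$, play $a=\frac1m\sum_l\xi_le_{j_l}\in\mathcal B_2^d$, and select test $i$. From its result $Z$, record
$$\frac{m^m}{m!}\,\xi_1\cdots\xi_m\,H_m(Z).$$
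By polarization and (5), this is an unbiased estimate of the monomial's expectation, with second moment at most $C^kN!$. Average the $n$ records and clip the result to $[-1,1]$.

By independence, $\mathbb EP$ is a linear combination of products of at most $s+1$ such moments. Substituting the estimates gives a vector $\hat v$ with
$$\mathbb E\|\hat v-\mathbb EP\|\le C^k\sqrt{N!/n}.$$
This takes $k^{O(1)}n$ rounds. Afterwards play $\hat v/\|\hat v\|$, or any unit vector if $\hat v=0$.

*Step 3: regret.* Let $\bar\theta_0=\mathbb E\theta_0$. Independence gives $\bar v=\mathbb E[Q]\bar\theta_0$ and
$$\|\mathbb EP-\bar v\|^2\le\epsilon^2\,\mathbb E\|Q\bar\theta_0\|^2=\epsilon^2\langle\bar\theta_0,\bar v\rangle\le\epsilon^2\|\bar v\|.$$
There is no regret if $\bar v=0$. Otherwise put $e=\|\hat v-\bar v\|$. The chosen unit vector is within $2e/\|\bar v\|$ of $\bar v/\|\bar v\|$, so its regret per round is at most $2\min\{e,e^2/\|\bar v\|\}$. Now $e$ is at most twice the larger of $\|\mathbb EP-\bar v\|$ and $\|\hat v-\mathbb EP\|$. The regret per round is therefore at most
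$$8\epsilon^2+4\|\hat v-\mathbb EP\|.$$

Take $k=\lfloor(1-\delta)k_T\rfloor$ and $n=\lceil T^{1-\delta/2}\rceil$. By (3), the total regret is at most $CTr^{-2k}+T^{1-\delta/4+o(1)}$. Let $\delta\downarrow0$ and $r\uparrow\rho$. ∎

**Part (b), lower bound.** Fix $\theta_0=e_1$ and $\theta_i=e_{i+1}$ for $2\le i\le s$. Let
$$\theta_1=\xi_0\sqrt{x/2}\,(e_1+\xi e_2).$$
Here $x$ is uniform on $[\lambda,1]$, the sign $\xi$ satisfies $\mathbb E_\pm[\xi\mid x]=\pm\lambda h_k(x)/x$, and $\xi_0$ is an independent fair sign. Then $G=\operatorname{diag}(x,1,\dots,1)\in\mathcal G_\lambda$.

For every $a$, the odd moments of $\langle a,\theta_1\rangle$ vanish. Its moments of order $2j$ under the two populations differ by a multiple of $\int_\lambda^1x^{j-1}h_k$, which is zero for $1\le j\le k$. All other tests have identical laws.

On the other hand, $Q\theta_0=(e_1-\xi e_2)/2$, so
$$\bar v_\pm=\frac{e_1\mp\gamma e_2}2,\qquad\gamma=\frac\lambda{1-\lambda}\int_\lambda^1\frac{h_k(x)}x\,dx .$$
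In Lemma C.1 we therefore have $\Delta=\sqrt{1+\gamma^2}-1\ge\gamma^2/3=\rho^{-2k+o(k)}$.

Take $k=\lceil(1+\delta)k_T\rceil$. Lemmas C.1 and C.2 and equation (3) give regret at least $T^{1-(2(1+\delta)c_\lambda+o(1))/\log\log T}$. Let $\delta\downarrow0$. ∎
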